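# How Far Side Bets Can Reduce the Error of a Common-Knowledge Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the debate games of Heckett and Conitzer, a principal hears one argument from each of two agents and then picks a winner. Suppose that the agent who should win has at least $m$ arguments available, the other has at most $n<m$, and both agents know both sets. In the original model, the worst-case error tends to $1/2$ as $m/n\to1$. We show that a principal who can also enforce a bet between the risk-neutral agents can achieve error at most
$$\beta(m,n)=2^{-(m+n-1)}\sum_{i=0}^{n-1}\binom{m+n-1}{i}\;\le\;\exp\Big(-\frac{(m-n)^2}{2(m+n)}\Big).$$
Error is measured at the worst equilibrium, and no money changes hands in any equilibrium. A threat to declare no winner achieves the same bound without money, up to an arbitrarily small additive loss.

Our main result is a matching lower bound for bets. Among policies that ignore the content of an unopposed argument, the optimal worst-case error is exactly $\beta(m,n)$. Among all policies with bets, it is within $O(\log n/\sqrt n)$ of $\beta(m,n)$, and within a factor polynomial in $n$ when $m/n$ is bounded and $n$ is large. The proof shows that Cover's formula for random matrix games is extremal among random subgames of arbitrary matrices.

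## 1 Introduction

Many disputes never reach a judge, because one party sees that it would probably lose and gives up. A trial that only slightly favors the party in the right can therefore produce very accurate outcomes, provided that both parties can foresee whom it favors. The debate games of Heckett and Conitzer [1] leave no room for this effect. Each agent cares only about being declared the winner, and one of the two always is, so giving up is never better than taking a small chance. In this paper we ask how much their error bounds improve when the principal can make giving up attractive, and where the improvement stops.

**Running example.** In [1], a politician consults two economists about the minimum wage. One economist has 32 supporting precedents, the other has 8, and each cites four. They thus have $m=\binom{32}{4}=35960$ and $n=\binom84=70$ possible arguments. The error bound obtained in [1] is $3.5\times10^{-5}$.

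Now let the politician publish a table of random payments, one for each pair of arguments. If both economists argue, one pays the other according to the table. If only one argues, that economist wins and nothing is paid. We will see that this brings the error below $10^{-7000}$. With one citation per side instead of four, the error is still at most $\beta(32,8)<3.6\times10^{-5}$.

The difference matters most when the sides are closely matched. For $m=11000$ and $n=10000$, there is a game in which every policy of the original kind has error above $0.4$ [1, Theorem E.1]. With bets, every game with these parameters has a policy with error below $10^{-10}$.

### 1.1 Related Work

*Debate design* was studied by Glazer and Rubinstein [2], and debate was proposed as a tool for AI safety by Irving, Christiano and Amodei [3]. The closest work to ours is [1]. Under common knowledge, it gives an upper bound that depends only on $m/n$ and decays superpolynomially in that ratio. It also gives a lower bound of $(2n-m)/(2m)$. That lower bound shows that guarantees like ours require some addition to the model.

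*Implementation theory* supplies the idea of deterring a false claimant with a contest that never takes place. We borrow it from work on King Solomon's dilemma [4, 5], where the claimants differ in how much they value the prize. Ben-Porath and Lipman [6] use transfers for implementation with hard evidence, but their agents can send free messages along with the evidence. Our agents have identical values and can send nothing beyond a single available action.

*Random matrix games* were studied by Cover [7], who found the probability that a game with independent symmetric entries has positive value (see also [8]). Our upper bounds combine his theorem with the deterrence idea. Recent work [9, 10] gives finer results for particular random matrix ensembles. Our lower bound has to hold for every matrix that the principal might design.

Its nearest mathematical relative is the theorem of Wagner and Welzl [12] that Wendel's formula [11] is the largest possible probability that the convex hull of a sample from a density contains the origin (see also [13]). We take from that work, and from [14, 15], the method of classifying candidate optima by the fraction of sample points that would upset them. The reflection argument in Appendix B.2 also has a counterpart in [12]. To our knowledge, the resulting inequality for games, in which both players' actions are sampled, is new, as is the test function that proves it.

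### 1.2 Our Results

All of our results concern the common knowledge setting and evaluate a policy at its worst equilibrium.

We first construct a policy with bets whose error is at most $\beta(m,n)$ (Theorem 4.1). We then replace the bets by the threat of a mistrial (Theorem 4.2). Neither construction uses its threat in equilibrium.

Next we prove that no zero-sum game reveals more, through its equilibrium, about which player has more actions than a random game reveals through the sign of its value (Theorem 4.3). It follows that $\beta(m,n)$ is the exact optimal worst-case error for policies with bets that treat all unopposed arguments alike (Corollary 4.6).

Finally, we remove that restriction at the cost of lower-order terms (Theorem 4.8). For arbitrary policies with bets and $n\to\infty$, the optimal worst-case error tends to zero if and only if $(m-n)/\sqrt n\to\infty$. We find its limit when $m-n$ is of order $\sqrt n$, and its exact exponential rate when $m/n$ tends to a constant above one. We do not prove a matching lower bound for mistrials.

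## 2 Setups

Throughout, $m>n\ge1$ are integers. Both agents can always play a default action $\delta$. We say that an agent who plays $\delta$ *concedes*, and that an agent who plays anything else *argues*. Write $X^+=X\cup\{\delta\}$.

**Definition 2.1** (following [1]). A *common knowledge distinguishing debate game* consists of a finite action set $A$ with $\delta\notin A$, a finite scenario set $S$, a distribution $P$ on $S$, and maps $C_w,C_l$ from $S$ to subsets of $A$. It is an *$(m,n)$-game* if $|C_w(\omega)|\ge m$ and $|C_l(\omega)|\le n$ for all $\omega\in S$.

A scenario $\omega$ is drawn from $P$, and a fair coin decides whether agent 1 or agent 2 is the desired winner. That agent can play from $C_w(\omega)^+$ and the other from $C_l(\omega)^+$. The agents see both sets and move simultaneously. The principal commits to a policy beforehand and sees only the two actions played.

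**Definition 2.2.** A *policy with bets* is a pair of maps $M:A^+\times A^+\to[0,1]$ and $T:A^+\times A^+\to\mathbb R$. After actions $(a,b)$, agent 1 wins with probability $M(a,b)$, agent 2 wins otherwise, and agent 2 pays $T(a,b)$ to agent 1. The agents maximize the expectations of $U=M+T$ and $1-U$, respectively.

The policies of [1] are those with $T=0$. In general, $U$ can be any real matrix, whatever $M$ is. The definition therefore also covers a principal who scores the debaters by an arbitrary zero-sum rule and makes the decision by a separate rule.

**Definition 2.3.** A policy with bets is a *walkover policy* if none of $M(a,\delta)$, $T(a,\delta)$, $M(\delta,a)$, $T(\delta,a)$ depends on $a\in A$.

Under such a policy, the principal does not examine an argument if the other side has conceded. We also consider a principal who has no money to work with but may reject both agents.

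**Definition 2.4.** A *policy with mistrials* is a pair of maps $M_1,M_2:A^+\times A^+\to[0,1]$ with $M_1+M_2\le1$. Agent $i$ wins with probability $M_i$ and maximizes that probability. With the remaining probability, nobody wins.

**Definition 2.5.** For each scenario and assignment of roles, take the largest probability, over all Nash equilibria, that the desired winner does not win. The *error* of a policy is the expectation of this quantity. Let
$$E(m,n)=\sup_{(m,n)\text{-games}}\ \ \inf_{\text{policies with bets}}\ \text{error}.$$
Define $E^{\mathrm{wo}}(m,n)\ge E(m,n)$ in the same way, with the infimum restricted to walkover policies.

Using the best equilibrium instead would make the question trivial, since $T=-M$ makes every strategy profile an equilibrium. When $T=0$, all equilibria give the same winning probability, and our error agrees with that of [1].

We regard a real matrix $W$ as a zero-sum game in which the row player, agent 1, maximizes. We write $\operatorname{val}W$ for its value, $W[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $W(x,y)$ for the payoff of mixed strategies $x,y$. We also write $[N]=\{1,\dots,N\}$ and $(a)_k=a(a-1)\cdots(a-k+1)$.

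## 3 Initial Observations

The principal cannot distinguish two situations in which the agents play the same equilibrium. This section turns that observation into a bound on the error. We begin by removing ties.

**Definition 3.1.** A matrix is *generic* if, for both players and every $k$, no mixed strategy with support of size $k$ has the same payoff against $k+1$ different actions of the opponent.

**Proposition 3.2.** *Generic matrices are dense. If $W$ is generic, so are $-W$ and all submatrices of $W$. A generic matrix has a unique equilibrium, and its two supports have equal size.*

This is standard; Appendix A gives the short proof.

**Definition 3.3.** Let $W$ be generic. A *basis* is a pair $e=(I,J)$ of nonempty sets of rows and columns such that the equilibrium $(x,y)$ of $W[I,J]$ has supports $I$ and $J$. Let $v=W(x,y)$. A row $a\notin I$ is *harmless* for $e$ if $W(a,y)<v$. A column $b\notin J$ is *harmless* if $W(x,b)>v$. The other actions outside the basis are *harmful*; by genericity, they satisfy the opposite strict inequalities.

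**Remark 3.4.** The equilibrium of $W[X,Y]$ has supports $(I,J)$ exactly when $(I,J)$ is a basis, $I\subseteq X$, $J\subseteq Y$, and all other members of $X$ and $Y$ are harmless. We then call $(I,J)$ *the basis of* $W[X,Y]$. The matrix $-W$ has the same bases as $W$, with harmless and harmful actions exchanged.

The principal's matrix need not be generic, but its equilibria can be selected as if it were.

**Proposition 3.5.** *For every real matrix $U$, there are a generic matrix $W$ of the same shape and a strategy pair $(x_e,y_e)$ for each basis $e$ of $W$ with the following property. Whenever $e$ is the basis of $W[X,Y]$, the pair $(x_e,y_e)$ is an equilibrium of $U[X,Y]$.*

*Proof.* Take generic matrices converging to $U$. Pass to a subsequence in which all matrices have the same bases and the same harmless actions, and in which the equilibrium of each basis $e$ converges to some $(x_e,y_e)$. Let $W$ be any member of this subsequence. The equilibrium inequalities are preserved in the limit. ∎

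Our hard instance is the $(m,n)$-game $B_N$ in which $A=[N]$, and $C_w$ and $C_l$ are independent uniformly random subsets of sizes $m$ and $n$.

For a generic $N\times N$ matrix $W$, let $Q_{a,b}$ be the distribution of the basis of $W[X,Y]$, where $X,Y\subseteq[N]$ are independent uniform subsets of sizes $a,b$. Define the *overlap*
$$\Omega_{m,n}(W)=\sum_e\min\{Q_{m,n}(e),\,Q_{n,m}(e)\}.$$
For a generic matrix indexed by $[N]^+\times[N]^+$, define $Q^+_{a,b}$ and $\Omega^+_{m,n}$ in the same way, using the basis of $W[X^+,Y^+]$.

**Proposition 3.6.** *Every policy with bets for $B_N$ has error at least $\frac12\Omega^+_{m,n}(W)$ for some generic $W$ indexed by $[N]^+\times[N]^+$. Every walkover policy has error at least $\frac12\Omega_{m,n}(W)$ for some generic $N\times N$ matrix $W$.*

*Proof.* For the first claim, apply Proposition 3.5 to $U$ and put $p_e=M(x_e,y_e)$. The error is at least
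$$\frac12\sum_e\Big(Q^+_{m,n}(e)(1-p_e)+Q^+_{n,m}(e)\,p_e\Big)\ \ge\ \frac12\,\Omega^+_{m,n}(W).\tag{1}$$

For the second claim, apply Proposition 3.5 to $U[A,A]$. For each basis $e$, fix an equilibrium of the $2\times2$ game in which agent 1 chooses between $x_e$ and $\delta$, and agent 2 chooses between $y_e$ and $\delta$.

Suppose $e$ is the basis of $W[X,Y]$. Every $a\in X$ satisfies $U(a,y_e)\le U(x_e,y_e)$, and the walkover property gives $U(a,\delta)=U(x_e,\delta)$. So agent 1 gains nothing by deviating to $a$, and the same reasoning applies to agent 2. The fixed equilibrium is therefore an equilibrium of $U[X^+,Y^+]$. Agent 1's winning probability $p_e$ in it depends only on $e$, so (1) holds with $Q$ and $\Omega$ in place of $Q^+$ and $\Omega^+$. ∎

## 4 Error Bounds

We start with the constructions. A random zero-sum game may give only a small advantage to the player with more actions, but the sign of that advantage is very reliable. We use the following theorem of Cover [7]. If an $a\times b$ matrix $G$ has i.i.d. entries with a density symmetric about zero, then $\operatorname{val}G\ne0$ almost surely, and
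$$\Pr[\operatorname{val}G<0]=\beta(a,b)=\Pr\big[\operatorname{Bin}(a+b-1,\tfrac12)\le b-1\big].\tag{2}$$
The exponential bound in the abstract follows from Hoeffding's inequality. To learn the sign of the value, the principal raises the stakes until the agent at a disadvantage prefers to concede.

**Theorem 4.1.** *Every $(m,n)$-game has a walkover policy with error at most $\beta(m,n)$ under which no payment is made in any equilibrium.*

*Proof.* Let $G$ be an $A\times A$ matrix with independent entries uniform on $[-1,1]$. When the agents have nonempty sets $X$ and $Y$, say that $G$ *favors* agent 1 if $\operatorname{val}G[X,Y]>0$, and agent 2 if this value is negative. If one agent's set is empty, say that $G$ favors the other agent.

Extra actions never hurt a player in a zero-sum game. By (2) and symmetry, $G$ thus favors the desired loser with probability at most $\beta(m,n)$, for every scenario and assignment of roles. By averaging, we can fix a $G$ that has no submatrix of value zero and that favors the desired loser with probability at most $\beta(m,n)$ over the scenario and roles.

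Choose $\Lambda>0$ so that $\Lambda\,|\operatorname{val}G[X,Y]|>\frac12$ for all nonempty $X,Y$. Use the following values of $(M,T)$.

| | agent 2 plays $b\in A$ | agent 2 concedes |
|---|---|---|
| agent 1 plays $a\in A$ | $(\frac12,\ \Lambda G(a,b))$ | $(1,\ 0)$ |
| agent 1 concedes | $(0,\ 0)$ | $(\frac12,\ 0)$ |

Suppose $G$ favors agent 1; the other case is symmetric. Let $x$ be optimal in $G[X,Y]$, or any strategy on $X$ if $Y$ is empty. Then $U(x,\delta)=1$, and $U(x,b)>1$ for all $b\in Y$. By conceding, agent 2 holds agent 1 to at most 1. Hence the value is 1, and conceding is agent 2's only optimal strategy. Against that strategy, agent 1 strictly prefers to argue. So in every equilibrium the favored agent wins and nothing is paid. ∎

The stakes $\Lambda$ may be large. The next construction uses no money. It offers a small chance of winning to an agent who concedes, and makes a contest worth slightly less than that to the agent at a disadvantage.

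**Theorem 4.2.** *For every $\eta\in(0,\frac12)$, every $(m,n)$-game has a policy with mistrials whose error is at most $\beta(m,n)+\eta$, and under which no mistrial occurs in any equilibrium. This remains true for correlated equilibria.*

*Proof.* Fix $G$ as above, and use the following values of $(M_1,M_2)$.

| | agent 2 plays $b\in A$ | agent 2 concedes |
|---|---|---|
| agent 1 plays $a\in A$ | $(\eta+\eta G(a,b),\ \eta-\eta G(a,b))$ | $(1-\eta,\ \eta)$ |
| agent 1 concedes | $(\eta,\ 1-\eta)$ | $(\frac12,\ \frac12)$ |

If one agent can only concede, the other argues and wins with probability $1-\eta$. Otherwise, suppose by symmetry that $v=\operatorname{val}G[X,Y]>0$, and let $x$ be optimal in $G[X,Y]$. Then $x$ strictly dominates $\delta$, so agent 1 never concedes in a correlated equilibrium.

In such an equilibrium, let $q$ be the probability that agent 2 argues, and let $g$ be the expectation of $G(a,b)$, counted as zero when $b=\delta$. Agent 1 does not gain by always playing $x$, so $g\ge qv$. Agent 2 does not gain by always conceding, so $g\le0$. Hence $q=0$. The favored agent wins with probability $1-\eta$, and there is no mistrial. ∎

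Both constructions use a matrix with no structure at all, and they use only the sign of its value. One might hope to do better with a carefully designed matrix, or by reading more from the equilibrium. Our main theorem shows that neither helps.

**Theorem 4.3.** *For all $m>n\ge1$,*
$$\liminf_{N\to\infty}\ \inf_{W}\ \Omega_{m,n}(W)\ \ge\ 2\beta(m,n),$$
*where $W$ ranges over generic $N\times N$ matrices.*

The proof describes a basis by its size and by the fractions $s$ and $t$ of rows and columns that are harmless for it. Because every submatrix has exactly one basis, the distribution of these data satisfies a family of linear identities. We then find a combination of the identities that bounds the overlap. Put
$$D=\partial_s\partial_t,\qquad F(s,t)=s^mt^n,\qquad H(s,t)=s^nt^m.$$

**Lemma 4.4.** *Let $W_N$ be a sequence of generic $N\times N$ matrices with $N\to\infty$. There are finite nonnegative measures $\mu_1,\mu_2,\dots$ on $[0,1]^2$ such that, along a subsequence,*
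$$\Omega_{m,n}(W_N)\to\sum_{k\ge1}\int\min\{D^kF,\,D^kH\}\,d\mu_k,\tag{3}$$
*and such that every polynomial $\psi(s,t)$ satisfies*
$$\sum_{k\ge1}\int D^k\psi\,d\mu_k=\psi(1,1)-\psi(1,0)-\psi(0,1)+\psi(0,0).\tag{4}$$

*Proof.* Let $e$ be a basis with $k$ rows and $k$ columns. Let $Ns_e$ and $Nt_e$ be its numbers of harmless rows and columns. By Remark 3.4, for fixed $a,b\ge k$,
$$Q_{a,b}(e)=\frac{\binom{Ns_e}{a-k}\binom{Nt_e}{b-k}}{\binom Na\binom Nb}=N^{-2k}\Big((a)_k(b)_k\,s_e^{a-k}t_e^{b-k}+O(1/N)\Big).\tag{5}$$
The implied constant depends only on $a$ and $b$. The main term in the parentheses is $D^k(s^at^b)$ evaluated at $(s_e,t_e)$. If $k>\min(a,b)$, then both $Q_{a,b}(e)$ and $D^k(s^at^b)$ vanish.

Let $\mu_k^N$ put mass $N^{-2k}$ at $(s_e,t_e)$ for every basis $e$ of size $k$. Its total mass is at most 1. By compactness and a diagonal argument, there is a subsequence along which every $\mu_k^N$ converges weakly to some $\mu_k$.

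Now (3) follows from (5), since only finitely many $k$ contribute and the integrands are continuous. Summing (5) over all bases gives (4) for $\psi=s^at^b$ with $a,b\ge1$, because $\sum_eQ_{a,b}(e)=1$. If $a=0$ or $b=0$, both sides of (4) vanish. Linearity completes the proof. ∎

We now want a single function $\phi$ with $D^k\phi\le\min\{D^kF,D^kH\}$ for every $k$. We cut the square into four quadrants at a point $(c,c)$, and arrange equality on the two quadrants where $s$ and $t$ lie on opposite sides of $c$. Theorem 4.3 uses $c=\frac12$, and Appendix B.2 uses other values.

Fix $c\in(0,1)$ and write $\sigma=s-c$ and $\tau=t-c$. Expand $F=\sum F_{ij}\sigma^i\tau^j$ and $H=\sum H_{ij}\sigma^i\tau^j$, so that
$$F_{ij}=H_{ji}=\binom mi\binom nj c^{m+n-i-j}.$$
The ratio $\binom ni/\binom mi$ is nonincreasing for $0\le i\le m$, so $F_{ij}\le H_{ij}$ whenever $i\le j$. Define
$$L=\sum_{i,j}\min\{F_{ij},H_{ij}\}\sigma^i\tau^j,\qquad R=\sum_{i<j}(H_{ij}-F_{ij})\sigma^i\tau^j,\qquad \tilde R(s,t)=R(t,s).$$
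All three have nonnegative coefficients in $\sigma,\tau$, and we have $F=L+\tilde R$ and $H=L+R$. Our test function is
$$\phi=L+\mathbf 1_{t<c}\,R+\mathbf 1_{s<c}\,\tilde R.$$
Derivatives of $\phi$ are always taken piecewise, treating the indicators as constants.

**Lemma 4.5.** *For every $k\ge0$, we have $D^k\phi\le\min\{D^kF,D^kH\}$ on $[0,1]^2$.*

*Proof.* For $k\le n$,
$$D^kH-D^kF=(m)_k(n)_k\,(st)^{n-k}\,(t^{m-n}-s^{m-n}),\tag{6}$$
and for $k>n$ both derivatives vanish.

We first show that $D^kR\le0$ on $[0,c]^2$. The polynomial $D^kR$ is divisible by $\tau$, so it vanishes on the line $t=c$. Therefore
$$D^kR(s,t)=D^kR(c,t)+\int_s^c\!\!\int_t^c D^{k+1}R(s',t')\,dt'\,ds'.\tag{7}$$
Similarly, $D^k\tilde R$ vanishes on the line $s=c$. Since $H-F=R-\tilde R$, equation (6) gives
$$D^kR(c,t)=D^kH(c,t)-D^kF(c,t)\le0\qquad(0\le t\le c).\tag{8}$$
For large $k$ we have $D^kR=0$. Downward induction using (7) and (8) now proves the claim.

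By symmetry, it suffices to prove the lemma for $s\le t$. By (6), the minimum there is $D^kF$. There are three cases.

- If $c\le s\le t$, then $D^k\phi=D^kF-D^k\tilde R$, and $D^k\tilde R\ge0$ because $\sigma,\tau\ge0$.
- If $s<c\le t$, then $D^k\phi=D^kF$.
- If $s\le t<c$, then $D^k\phi=D^kF+D^kR\le D^kF$. ∎

*Proof of Theorem 4.3.* Choose matrices whose overlaps converge to the limit inferior, apply Lemma 4.4, and take $c=\frac12$.

We first check that (4) holds for $\phi$. Each term of $\mathbf 1_{t<c}R$ is a multiple of $\sigma^if(t)$, where $f(t)=\mathbf 1_{t<c}\tau^j$ and $j>i$. Only $k\le i$ contributes to (4) for this term, and $f$ has $i$ continuous derivatives. Approximating $f$ and these derivatives uniformly by a polynomial and its derivatives proves (4) for the term. The terms of $\mathbf 1_{s<c}\tilde R$ are handled symmetrically.

By (3), (4) and Lemma 4.5, the limiting overlap is at least
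$$\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0).$$
Here $\phi(1,1)=L(1,1)$, while $\phi(1,0)=H(1,0)=0$ and $\phi(0,1)=F(0,1)=0$. Also $\phi(0,0)=(F+H-L)(0,0)=-L(0,0)$. The bound therefore equals $L(1,1)-L(0,0)$.

In this difference, terms with $i+j$ even cancel and terms with $i+j$ odd are doubled. Using the symmetry of $L$, then Vandermonde's identity, and then Pascal's rule, we get
$$\begin{aligned}
L(1,1)-L(0,0)&=\frac4{2^{m+n}}\sum_{d\ge1\text{ odd}}\ \sum_i\binom mi\binom n{i+d}\\
&=\frac4{2^{m+n}}\sum_{d\ge1\text{ odd}}\binom{m+n}{n-d}\\
&=\frac4{2^{m+n}}\sum_{i=0}^{n-1}\binom{m+n-1}{i}=2\beta(m,n).\qquad∎
\end{aligned}$$

**Corollary 4.6.** *For all $m>n\ge1$, we have $E^{\mathrm{wo}}(m,n)=\beta(m,n)$.*

*Proof.* Theorem 4.1 gives the upper bound. For the lower bound, apply Proposition 3.6 and Theorem 4.3 to the games $B_N$ and let $N\to\infty$. ∎

Theorem 4.3 also gives an extremal property of Cover's formula that makes no reference to debates.

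**Corollary 4.7.** *Fix any real matrix, a distribution on its rows, and a distribution on its columns. Let $V_{a,b}$ be the value of the game formed by sampling $a$ rows and $b$ columns independently. Then for $m>n\ge1$,*
$$\Pr[V_{m,n}\le0]+\Pr[V_{n,m}>0]\ \ge\ 2\beta(m,n),$$
*and the right side cannot be increased.*

*Proof.* First sample $N$ rows and $N$ columns to form a matrix $U$, and then choose uniform subsets of them of the required sizes. Apply Proposition 3.5 to $U$, and let $p_e$ be the indicator of $U(x_e,y_e)>0$. As in (1), the left side, conditioned on $U$, is at least $\Omega_{m,n}(W)$. Now let $N\to\infty$ and use Theorem 4.3.

For sharpness, sample uniformly from a large matrix with i.i.d. entries uniform on $[-1,1]$. By (2), the expectation of the left side over this matrix tends to $2\beta(m,n)$ as the matrix grows. ∎

A policy that is not a walkover policy can use $\delta$ as an additional strategic action. An equilibrium may then involve different numbers of arguments on the two sides, and Lemma 4.5 no longer covers all the terms. The leading behavior of the error nevertheless stays the same.

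**Theorem 4.8.** *For arbitrary policies with bets, $E(m,n)\le\beta(m,n)$. Moreover, as $n\to\infty$:*

1. *$E(m,n)\ge\beta(m,n)-O(\log n/\sqrt n)$, uniformly in $m>n$.*
2. *For each fixed $r>1$, we have $E(m,n)\ge n^{-O_r(1)}\beta(m,n)$, uniformly in $n<m\le rn$.*

*Proof.* The upper bound is Theorem 4.1. For part 1, we place copies of $\delta$ among the sampled actions and apply Theorem 4.3. For part 2, we use $\phi$ with $c$ slightly below $\frac12$, and bound the new terms by counting bases of $-W$. Appendix B gives both arguments in full. ∎

**Corollary 4.9.** *Let $n\to\infty$ with $m>n$.*

- *If $(m-n)/\sqrt n\to\lambda\in[0,\infty]$, then $E(m,n)\to\Phi(-\lambda/\sqrt2)$, where $\Phi$ is the standard normal distribution function.*
- *If $m/n\to r\in(1,\infty)$ and $h$ is the binary entropy function, then*
$$\frac{-\log_2E(m,n)}{m+n}\to1-h\Big(\frac1{r+1}\Big).$$

*Proof.* The same statements hold for $\beta(m,n)$, by the central limit theorem and Stirling's formula. Theorem 4.8 transfers them to $E(m,n)$. ∎

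## 5 Future research

Mistrials make the agents' game general-sum. Generic general-sum games can have several equilibria, so Lemma 4.4 does not apply to them. We do not know whether mistrials, or a third debater, can give vanishing error in every equilibrium when $m-n=o(\sqrt n)$. Even for bets, we have not determined $E(m,n)$ exactly without the walkover restriction.

Our constructions rely on each agent knowing the other's arguments. With private information, a desired loser who holds an unusually good set may prefer to accept the bet. It would be interesting to know how much bets help against the worst information structure.

The constructions also ask the agents to find the sign of the value of a large game, and that value may be close to zero. How does the best achievable error change when the stakes are bounded and the agents optimize only approximately?

## A Proposition 3.2 Proof Completion

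Suppose a strategy with support $I$ has equal payoffs against a set $J$ of $|I|+1$ columns. Then $W[I,J]$ with a row of ones appended is singular. Its determinant is a nonzero polynomial in the entries of $W$. The same holds with rows and columns exchanged. The nongeneric matrices therefore lie in the zero sets of finitely many nonzero polynomials, which proves density. Closure under negation and under taking submatrices is immediate from the definition.

Let $(x,y)$ be an equilibrium of a generic matrix, and let $\operatorname{BR}$ denote the set of pure best responses. Then
$$|\operatorname{supp}y|\le|\operatorname{BR}(x)|\le|\operatorname{supp}x|\le|\operatorname{BR}(y)|\le|\operatorname{supp}y|.$$
So the supports have equal size, $\operatorname{supp}x=\operatorname{BR}(y)$, and $\operatorname{BR}(x)=\operatorname{supp}y$.

Keep $y$ fixed and let $x$ range over the polytope of optimal strategies. By the last two equalities, the same defining inequalities are tight at every point of this polytope. A vertex is determined by its tight inequalities, so the polytope is a single point. The same argument applies to the column player.

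## B Theorem 4.8 Proof Details

### B.1 Part 1

If $m>2n$, then $\beta(m,n)\le e^{-n/6}$ and there is nothing to prove. So let $m\le2n$. Put $\gamma=(\ln n)/n$ and $d=\lceil30\ln n\rceil$, and take $n$ large enough that $m+d\le3n$.

Call $\lfloor\gamma N\rfloor$ elements of $[N]$ *blanks*, and let $A$ consist of the others. Draw independent uniform sets $X,Y\subseteq[N]$ of sizes $m+d$ and $n$. Call the pair *good* if both sets contain a blank and $X$ contains at most $d$ blanks. As $N\to\infty$, the probability that the pair is not good is at most
$$2(1-\gamma)^n+\binom{3n}{d}\gamma^d+o(1)\le\frac2n+\Big(\frac{3e\ln n}{d}\Big)^d+o(1),$$
which is below $3/n$ for large $N$.

Consider the $(m,n)$-game whose scenarios are the good pairs, chosen uniformly, with $C_w=X\cap A$ and $C_l=Y\cap A$. Given any policy with bets, extend $M$ and $U$ to $[N]\times[N]$ by treating every blank as $\delta$. Apply Proposition 3.5 to the extended $U$.

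For a good pair, an equilibrium of $U[X,Y]$ or $U[Y,X]$ becomes an equilibrium of the corresponding debate when the blanks are merged into $\delta$. The calculation in (1) therefore shows that the error is at least $\frac12\Omega_{m+d,n}(W)-3/n$. Letting $N\to\infty$ and using Theorem 4.3 gives
$$E(m,n)\ge\beta(m+d,n)-3/n.$$
Finally, uniformly in $a\ge n$,
$$\beta(a,n)-\beta(a+1,n)=2^{-(a+n)}\binom{a+n-1}{n-1}=O(n^{-1/2}).$$
Summing over $m\le a<m+d$ proves part 1.

### B.2 Part 2

Fix $n<m\le rn$ with $n$ large. By Proposition 3.6, it suffices to bound the limit inferior of $\Omega^+_{m,n}(W_N)$ from below, for every sequence of generic matrices $W_N$ indexed by $[N]^+\times[N]^+$. Pass to a subsequence attaining this limit inferior, and call the limit $\Omega$. Write $\partial^{k,l}=\partial_s^k\partial_t^l$.

**Step 1: the identities.** Call a basis *live* if, for each agent, $\delta$ is either in the basis or harmless. Only live bases occur as the basis of some $W_N[X^+,Y^+]$. A basis has *type* $(k,l)$ if it contains $k$ rows and $l$ columns from $[N]$. By Proposition 3.2, $|k-l|\le1$, and all sums below range over such pairs.

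Let $Ns_e$ and $Nt_e$ count the harmless rows and columns in $[N]$. As in (5), a live basis of type $(k,l)$ satisfies
$$Q^+_{a,b}(e)=N^{-k-l}\Big(\partial^{k,l}(s^at^b)\big|_{(s_e,t_e)}+O(1/N)\Big)\qquad(a,b\ge0).$$
Give each such basis mass $N^{-k-l}$ at $(s_e,t_e)$, and pass to weak limits $\mu_{k,l}$ as in Lemma 4.4. With $\Psi_{k,l}=\min\{\partial^{k,l}F,\partial^{k,l}H\}$, we obtain
$$\Omega=\sum_{k,l}\int\Psi_{k,l}\,d\mu_{k,l},\qquad\psi(1,1)=\sum_{k,l}\int\partial^{k,l}\psi\,d\mu_{k,l}\tag{9}$$
for every polynomial $\psi$.

Choose $c=\frac12-\varepsilon$ with $2(\ln m)/n\le\varepsilon\le4(\ln m)/n$, in such a way that the lines $s=c$ and $t=c$ are null for every $\mu_{k,l}$. This excludes only countably many values of $c$. For large $n$ we have $c\ge\frac14\ge\frac1m$.

The second identity in (9) then holds for $\phi$. Indeed, consider a term $\sigma^if(t)$ with $f=\mathbf 1_{t<c}\tau^j$ and $j>i$. Only derivatives of $f$ of order at most $i+1\le j$ occur. Approximate the step function $f^{(j)}$ by uniformly bounded polynomials that converge pointwise away from $c$. Integrate $j$ times from $c$, and apply dominated convergence. The mirror-image terms are treated in the same way.

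**Step 2: bounding the measures with $k\ne l$.** For $u\in[0,1]$, write $\langle u\rangle=\max\{u,1/m\}$. We claim that for $k\ne l$ with $k,l\le m$,
$$k!\,l!\int\langle s\rangle^{-k}\langle t\rangle^{-l}\,d\mu_{k,l}\le64m^4,\qquad k!\,l!\int\langle 1-s\rangle^{-k}\langle 1-t\rangle^{-l}\,d\mu_{k,l}\le64m^4.\tag{10}$$

Suppose $l=k+1$; the other case is symmetric. A basis of this type contains the row $\delta$ but not the column $\delta$. By Remark 3.4, it is the basis of $-W_N[X^+,Y]$ whenever these sets contain it and all their other members are harmful for it in $W_N$. These events are disjoint for different bases. Letting $N\to\infty$ gives, for all $a\ge k$ and $b\ge l$,
$$k!\,l!\binom ak\binom bl\int(1-s)^{a-k}(1-t)^{b-l}\,d\mu_{k,l}\le1.\tag{11}$$
By (9), the same inequality holds with $s,t$ in place of $1-s,1-t$.

Now toss a coin with heads probability $\langle u\rangle$. The expected time of the $(k+1)$-st head is $(k+1)/\langle u\rangle\le2m^2$. By Markov's inequality,
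$$\sum_{a=k}^{4m^2-1}\binom ak\langle u\rangle^{k+1}(1-\langle u\rangle)^{a-k}\ge\frac12,$$
and hence
$$\langle u\rangle^{-k}\le2\sum_{a=k}^{4m^2-1}\binom ak(1-u)^{a-k}.$$
Apply this in both variables. Summing (11) gives the first bound in (10), and summing its counterpart from (9) gives the second.

**Step 3: comparing $\phi$ with the overlap.** We bound $\partial^{k,l}\phi$ on the region $s\le t$, away from the two null lines. The region $s>t$ is handled by exchanging $(s,k)$ with $(t,l)$, since (10) holds for both orders of $k$ and $l$.

If $k=l$, Lemma 4.5 gives $\partial^{k,l}\phi\le\Psi_{k,l}$. If $s>c$, the same inequality holds for all $k,l$, because $\phi=L$ there and the coefficients of $L$ are at most those of $F$ and $H$.

In the remaining case, $k\ne l$ and $s<c$, so
$$\partial^{k,l}\phi=\partial^{k,l}F+\mathbf 1_{t<c}\,\partial^{k,l}R.$$
If $l>n$, then $\partial^{k,l}F=0$. If $k,l\le n$, then $\partial^{k,l}F\le m\,\partial^{k,l}H$, because $s\le t$ and
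$$\frac{(m)_k(n)_l}{(n)_k(m)_l}\le m.$$
Thus $\partial^{k,l}F\le m\Psi_{k,l}$ unless $(k,l)=(n+1,n)$. It remains to bound the contributions of $R$ and of this one type.

**Step 4: the contribution of $R$.** Put
$$Z=\sum_{i=0}^nF_{ii}(\sigma\tau)^i,\qquad\Gamma=\sum_{i=0}^nF_{ii}c^{2i}=c^{m+n}\binom{m+n}n.$$
We work on $[0,c]^2$. By (8), we have $|D^jR(c,t)|\le D^jF(c,c)=(j!)^2F_{jj}$. Also
$$D^jZ(s,t)=(j!)^2F_{jj}+\int_s^c\!\!\int_t^cD^{j+1}Z(s',t')\,dt'\,ds'.\tag{12}$$
Comparing (12) with (7), downward induction gives $|D^jR|\le D^jZ$ for all $j$.

Differentiating (7) and (12) once, and using (8), now gives
$$\partial^{j+1,j}R\le|\partial^{j+1,j}Z|,\qquad\partial^{j,j+1}R\le|\partial^{j,j+1}Z|+\partial^{j,j+1}H(c,c).$$
We estimate the terms on the right. By the binomial theorem,
$$\binom ik|\sigma|^{i-k}\langle s\rangle^k\le(|\sigma|+\langle s\rangle)^i\le(c+1/m)^i,$$
and likewise for $t$. Since $i\le m$ and $c\ge\frac14$,
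$$\frac{\langle s\rangle^k\langle t\rangle^l}{k!\,l!}\,|\partial^{k,l}Z|\le\sum_iF_{ii}(c+1/m)^{2i}\le e^8\,\Gamma.$$
For the remaining term,
$$\frac{\langle s\rangle^j\langle t\rangle^{j+1}}{j!\,(j+1)!}\,\partial^{j,j+1}H(c,c)\le H_{j,j+1}\,c^{2j+1}\le mF_{jj}c^{2j}\le m\Gamma.$$
So, for $k\ne l$,
$$\partial^{k,l}R\le(e^8+m)\,\Gamma\;k!\,l!\,\langle s\rangle^{-k}\langle t\rangle^{-l}.$$
The polynomial $R$ has degree at most $n$ in $\sigma$. Hence only $O(m)$ types contribute, and all of them have $k,l\le n+1\le m$. By (10), the total contribution of $R$ is at most $O(m^6)\Gamma$.

**Step 5: the type $(n+1,n)$.** Here $s<c$ and
$$\partial^{n+1,n}F=(n+1)!\,n!\binom m{n+1}s^{m-n-1}.$$
Let $u=\langle s\rangle$, so that $u\le c$. There are two cases.

- If $t\le1-u$, then $\langle s\rangle^{n+1}\langle t\rangle^n\le u^n(1-u)^n$.
- If $t>1-u$, then $\langle1-t\rangle\le u$ and $\langle1-s\rangle\le(1-u)(1+2/m)$. Hence $\langle1-s\rangle^{n+1}\langle1-t\rangle^n\le e^2u^n(1-u)^n$.

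Since $m-1\ge n$, the function $u^{m-1}(1-u)^n$ is increasing on $[0,\frac12]$. So in both cases
$$s^{m-n-1}\le e^2c^{m-1}(1-c)^n\Big(\langle s\rangle^{-n-1}\langle t\rangle^{-n}+\langle1-s\rangle^{-n-1}\langle1-t\rangle^{-n}\Big).$$
By (10), this type contributes at most $O(m^5)\Gamma'$, where $\Gamma'=\binom mnc^m(1-c)^n$.

**Step 6: conclusion.** Steps 3–5 and (9) give, with an absolute implied constant,
$$\phi(1,1)\le m\Omega+O(m^6)(\Gamma+\Gamma').\tag{13}$$
Let $\rho=(1-c)/c$. Then $\rho\ge e^{4\varepsilon}$, so $\rho^n\ge m^8$. Keeping only the diagonal terms of $L$ gives
$$\phi(1,1)\ge c^{m+n}\sum_{i=0}^n\binom mi\binom ni\rho^{2i}.$$
The term with $i=n$ equals $\rho^n\Gamma'$. The weights $\binom mi\binom ni/\binom{m+n}n$ form a hypergeometric distribution with mean $mn/(m+n)\ge n/2$. Jensen's inequality therefore also gives $\phi(1,1)\ge\rho^n\Gamma$.

Thus the last term in (13) is $O(m^{-2})\,\phi(1,1)$. For large $n$, it follows that
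$$\Omega\ge\frac{\phi(1,1)}{2m}\ge\frac{\Gamma}{2m}=\frac{(1-2\varepsilon)^{m+n}}{2m}\;2^{-(m+n)}\binom{m+n}n.$$
Finally,
$$(1-2\varepsilon)^{m+n}\ge e^{-4\varepsilon(m+n)}\ge m^{-16(r+1)},\qquad\beta(m,n)\le2n\cdot2^{-(m+n)}\binom{m+n}n.$$
Hence $\Omega\ge n^{-O_r(1)}\beta(m,n)$, which proves part 2.
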